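# A rank-based treatment rule that is immune to blind outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed fraction of outliers usually leaves a bias in an estimated individualized treatment rule. We show that this bias can be removed in a randomized two-arm trial when the outliers are *blind*: they may be placed with knowledge of all covariates, but not of the treatment assignments or outcome errors. We use a generalized regression model with an unknown link and two non-parallel linear indices, one for prognosis and one for treatment benefit. The $p$ covariates are continuous and light-tailed. The link satisfies smoothness and nondegeneracy conditions, which hold for every strictly increasing transformation model with a bounded continuous error density. A rank-based estimator then has regret of order $p/n$, the minimax rate for clean data, whenever the fraction of blind outliers stays below an explicit overlap coefficient $\omega\le 1/2$. Above $\omega$, consistent estimation is impossible in this model. If $\omega>0$ and outliers occur independently, with covariate-dependent probabilities bounded away from one, the same rate holds even when they form a large majority. An additional fraction $\eta$ of unrestricted outliers costs order $\eta^2$, which is unavoidable. The estimator requires a search that is exponential in $p$.

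*Keywords:* Blinding; Generalized regression; Individualized treatment rule; Minimax regret; Outlier; Rank statistic

## 1. Introduction

Patients with the same diagnosis can respond very differently to a treatment, and an individualized treatment rule (ITR) uses their covariates to choose among the options. Many estimators of such rules are available. Qian and Murphy (2011) fitted the conditional mean of the outcome. Zhang et al. (2012) maximized an estimate of the value of a rule. Zhao et al. (2012) used weighted classification, and Fan et al. (2017) used a concordance function. Because these methods can be upset by a few wild outcomes, Xiao et al. (2019) and Wang (2026) studied robust losses. Zhang, Huang and Sun (2020) placed the problem in the generalized regression model of Han (1987) and estimated the rule by smoothed maximum rank correlation. Their theory, like that of Sherman (1993) and Fan et al. (2020), concerns clean samples. They examined robustness by simulation, with three outliers among 300 patients. This leaves open how many outliers a trial can absorb and still learn the optimal rule at the usual rate.

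For unrestricted outliers the answer is discouraging. A fixed fraction $\varepsilon$ destroys point identification (Horowitz and Manski, 1995), and the minimax squared error in linear regression is of order $p/n+\varepsilon^2$ (Gao, 2020). Consistency can be recovered when the corruption mechanism does not depend on the regressors. Abrevaya and Hausman (1999) showed this for rank estimators, and Bhatia et al. (2017) and d'Orsi et al. (2021) showed it for linear regression with additive gross errors. Lewbel (2000) allowed misclassification to depend on some covariates, provided a continuous regressor is excluded.

In a blinded trial, the one variable that outliers can be expected to ignore is the binary treatment assignment. Such outliers cancel from a comparison between the arms, as noncompliers do in Imbens and Rubin (1997). Cancellation alone is not enough, however. The outliers shrink the treatment effect by an unknown function of the covariates, and they may erase every patient near the decision boundary.

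In this article, we show that blinding can nevertheless remove the bias completely. Blind outliers change the size of the difference between the two outcome distribution functions, but they cannot change its shape. Patients who are mirror images across the decision boundary share the same shape, so the boundary can be located from patients far away from it. Our results assume continuous light-tailed covariates, two non-parallel linear indices and a smooth nondegenerate link. First, we construct a rank-based rule with regret $O(p/n)$ under a constant fraction of blind outliers. Second, we find the exact fraction at which this immunity ends in our model. Third, we show in the normal linear model that the rate is optimal, and that immunity is lost without blinding, after dichotomization, or when only conditional means are used. We know of no earlier parametric rate for treatment rules under a constant fraction of replaced outcomes whose positions and values depend arbitrarily on all covariates.

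Section 2 describes the model and the outliers, and Section 3 gives the estimator. Section 4 states the main results, Section 5 verifies their conditions for common models, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2. Monotone individualized treatment rule with outliers

Let $X\in\mathbb R^p$, $p\ge3$, be the covariates and put $\tilde X=(1,X')'$. The treatment $A$ equals $1$ or $-1$ with probability $1/2$ each, and $e$ is a random error. These three variables are independent, and the trial consists of $n$ independent copies of them. The true outcome under treatment $a$ is

$$Y^*(a)=g\{h(X'\gamma,\ a\tilde X'\beta,\ e)\},\qquad \|\gamma\|=\|\beta\|=1. \tag{2.1}$$

Here $g$ is nondecreasing, $h$ is nondecreasing in its second argument, and both are unknown. The model of Zhang et al. (2020) is the case in which the first two arguments of $h$ enter through their sum.

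We call $m=X'\gamma$ the prognostic index and $v=\tilde X'\beta$ the benefit index. Larger outcomes are better, so the rule $D^*(X)=\operatorname{sign}(v)$ is optimal. Define the treatment contrast at level $y$ by

$$\Gamma_y(m,v)=P[g\{h(m,v,e)\}>y]-P[g\{h(m,-v,e)\}>y].$$

It is odd in $v$ and nonnegative on $\mathbb H=\mathbb R\times(0,\infty)$. The regret of a rule $D$ is

$$R(D)=\sup_y E\big[\,|\Gamma_y(m,v)|\,I\{D(X)\ne D^*(X)\}\big].$$

This is the largest loss in expected utility over all nondecreasing utilities with values in $[0,1]$.

The data are corrupted in two stages.

*Blind outliers.* A set $B\subset\{1,\dots,n\}$ and values $o_i$, $i\in B$, are chosen. We record $Y_i=o_i$ for $i\in B$, and $Y_i=Y_i^*(A_i)$ otherwise. Let $\mathcal F$ be generated by $X_1,\dots,X_n$, $B$ and the $o_i$. We require only that, given $\mathcal F$, the variables $A_1,\dots,A_n$ and $e_i$, $i\notin B$, remain independent with their original distributions. Thus $B$ and the $o_i$ may be chosen by an adversary who knows the model and all covariates. Examples are an assay that fails for certain kinds of patients and a blinded site that fabricates results.

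*Unrestricted outliers.* Afterwards, at most $\eta n$ records $(X_i,A_i,Y_i)$ may be replaced arbitrarily, with full knowledge of the data.

The analyst does not know which records were affected. The case of main interest is $\eta=0$.

## 3. Estimation procedure

Write $\xi_i=(m_i,|v_i|)$, $s_i=\operatorname{sign}(v_i)$ and $w_i=I(i\notin B)$. After the first stage of corruption,

$$E\{A_iI(Y_i>y)\mid\mathcal F\}=\tfrac12w_is_i\Gamma_y(\xi_i). \tag{3.1}$$

The unknown factor $w_i$ is the same at every level $y$. To eliminate it, define for $i\ne j$

$$W_{ij}(y,z)=A_iA_j\{I(Y_i>y,Y_j>z)-I(Y_i>z,Y_j>y)\}.$$

By conditional independence,

$$E\{W_{ij}(y,z)\mid\mathcal F\}=\tfrac14w_iw_js_is_j\,\Omega_{yz}(\xi_i,\xi_j), \tag{3.2}$$

where

$$\Omega_{yz}(\xi,\xi^\dagger)=\Gamma_y(\xi)\Gamma_z(\xi^\dagger)-\Gamma_z(\xi)\Gamma_y(\xi^\dagger).$$

The right side of (3.2) vanishes when $\xi_i=\xi_j$, whatever the outliers are. This includes mirror images, for which $m_i=m_j$ and $v_i=-v_j$. We therefore look for a parameter under which matched patients satisfy this restriction.

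Let $\dot\beta\in\mathbb R^p$ denote $\beta$ without its intercept. Fix $M\ge1$. Let $\Theta$ be the set of pairs $b=(b_1,b_2)$ of unit vectors in $\mathbb R^p\times\mathbb R^{p+1}$ for which the $p\times2$ matrix $(b_1,\dot b_2)$ has smallest singular value at least $1/M$. For $b\in\Theta$, put

$$m_b(x)=x'b_1,\qquad v_b(x)=\tilde x'b_2,\qquad \xi_b=(m_b,|v_b|).$$

Let $r=(p/n)^{1/2}$ and choose a constant $\tau\in(0,1/2]$. Divide the plane into squares of side $\sigma=r/\tau$, with the axes among the grid lines. For a square $Q$, write $i\in Q$ if $\xi_b(X_i)\in Q$, and let $N_Q$ be the number of such patients. For a function $k_{ij}$ of two records, set

$$U_b[k]=\frac1n\sum_{Q:N_Q\ge2}\frac1{N_Q}\sum_{i,j\in Q,\ i\ne j}k_{ij}.$$

Let $\mathcal E$ be the class of intersections of at most ten closed half-spaces in $\mathbb R^{2p}$, and let $J^b_{ij}=I\{v_b(X_i)>0>v_b(X_j)\}$. Define

$$T(b)=\sup_{y,z}\ \sup_{E\in\mathcal E}\Big|U_b\big[W_{ij}(y,z)I\{(X_i,X_j)\in E\}\big]\Big|,$$

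$$O(b)=\sup_yU_b\big[-A_iA_jI(Y_i>y,Y_j>y)J^b_{ij}\big].$$

The statistic $T(b)$ measures disagreement in shape among matched patients. The statistic $O(b)$ checks that uncorrupted patients are actually matched across the proposed boundary. With $\mathcal N$ a fixed maximal $r$-separated subset of $\Theta$, let

$$\hat b\in\arg\min\{T(b):b\in\mathcal N,\ O(b)\ge\tau\}. \tag{3.3}$$

If no candidate is feasible, choose $\hat b$ arbitrarily. To orient the rule, put

$$S(y)=\frac1n\sum_iA_i\operatorname{sign}\{v_{\hat b}(X_i)\}I(Y_i>y).$$

Take $\hat\beta=\hat b_2$ if $\sup_yS(y)\ge\sup_y\{-S(y)\}$, and $\hat\beta=-\hat b_2$ otherwise. The estimated rule is $\hat D(x)=\operatorname{sign}(\tilde x'\hat\beta)$. It depends on the outcomes only through their ranks.

The constant $\tau$ can be chosen from the data. Let $\hat\tau$ be the largest $\tau\in\{1/2,1/4,\dots\}$ for which (3.3) is feasible with minimum at most $r/\tau^2$, and let $\hat\tau=1/2$ if there is none.

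Several ingredients have precedents. Ahn and Powell (1993) matched on an index to remove an unknown function, and Chen (2000) used reflected index values to estimate an intercept. The robustness of minimum distance criteria was studied by Donoho and Liu (1988), and estimation over a net follows Birgé (1983).

## 4. Theoretical properties

We use the following conditions.

(C.1) The true parameter $\theta=(\gamma,\beta)$ belongs to $\Theta$.

(C.2) For every $p\times3$ matrix $V$ with orthonormal columns, $V'X$ has a density bounded by $M\exp(-\|z\|/M)$.

(C.3) Each $\Gamma_y$ is continuously differentiable, with $\|\nabla\Gamma_y(\xi)\|\le M(1+\|\xi\|)^M$.

(C.4) There is an open set $\mathbb H_0\subset\mathbb H$ of full Lebesgue measure such that, as functions of $y$:

(i) $\Gamma_y(\xi)$ and $\Gamma_y(\xi^\dagger)$ are linearly independent for distinct $\xi,\xi^\dagger\in\mathbb H_0$;

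(ii) $\Gamma_y(\xi)$ and its two partial derivatives are linearly independent for each $\xi\in\mathbb H_0$.

Condition (C.2) requires no smoothness of the covariate density. It holds, for example, for centered normal covariates whose covariance eigenvalues are bounded away from zero and infinity. Condition (C.4) says that the shape of the contrast determines $(m,|v|)$, both globally and to first order.

For $0<\kappa\le1$, let $\mathcal M_\kappa$ be the event that the patients outside $B$ include at least $\kappa n$ disjoint pairs $(i,j)$ with

$$v_i>0>v_j,\qquad\|\xi_i-\xi_j\|\le1/(\kappa\sqrt n). \tag{4.1}$$

The first theorem shows that the survival of such pairs is enough.

**Theorem 1.** *Assume (C.1)–(C.4) and fix $\kappa\in(0,1]$.*

*(a) There is $\tau_0=\tau_0(M,\kappa,\Gamma)>0$ such that, for each $\tau\le\tau_0$ and some $C=C(M,\kappa,\Gamma,\tau)$,*

$$P\Big\{\mathcal M_\kappa,\ \|\hat\beta-\beta\|>C\big(\sqrt{p/n}+\eta+t\big)\Big\}\le Ce^{-nt^2}\qquad(t>0),$$

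$$ER(\hat D)\le C(p/n+\eta^2)+P(\mathcal M_\kappa^c).$$

*(b) Let $\eta=0$ and use $\tau=\hat\tau$. For every $\alpha>0$ there is $C=C(M,\kappa,\Gamma,\alpha)$ such that*

$$P\big\{\mathcal M_\kappa,\ \|\hat\beta-\beta\|>C\sqrt{p/n}\big\}\le\alpha.$$

These bounds hold for all $n$ and $p$, and they contain no bias term for the blind outliers. To find how many such outliers are allowed, let $q$ be the density of $(m,v)$ and define the overlap coefficient

$$\omega=\int_{\mathbb H}\min\{q(m,v),q(m,-v)\}\,dm\,dv.$$

If $(m,v)$ and $(m,-v)$ have the same law, then $\omega=1/2$. If $v$ is normal and independent of $m$, then $\omega$ is the proportion of patients whose optimal treatment is the less common one.

**Theorem 2.** *Assume (C.1)–(C.4).*

*(a) Suppose $|B|\le\varepsilon n$ with $\varepsilon<\omega$. Then $P(\mathcal M_\kappa^c)\le Ce^{-cn}$ for positive constants $\kappa,c,C$ depending only on $M$ and $\omega-\varepsilon$. Hence the estimator of Theorem 1(a) satisfies*

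$$ER(\hat D)=O(p/n+\eta^2). \tag{4.2}$$

*(b) Suppose instead that $\omega>0$ and that, given the covariates, patients escape $B$ independently with probabilities at least $w_0>0$. The same conclusions hold, with $\kappa,c,C$ depending only on $M$, $\omega$ and $w_0$.*

*(c) Suppose $\varepsilon>\omega$, and hold the model fixed as $n\to\infty$. There is a second model (2.1), with the same covariate law and a benefit parameter $\beta^\circ\ne\beta$, that satisfies (C.1)–(C.4) for some $M$. At most $\varepsilon n$ blind outliers can be placed in each model so that the total variation distance between the two laws of the data tends to zero. No estimator is consistent in both.*

Thus $\omega$ separates the clean-data rate from failure of identification. Part (b) allows, for instance, 99% of the outcomes to be outliers with arbitrary covariate-dependent values.

Neither term in (4.2) can be improved, even when the link is known. In the next two theorems, $X^{(1)},\dots,X^{(p)}$ are the coordinates of $X\sim N(0,I_p)$, the error $e$ is standard normal, and $c,c_0$ are positive absolute constants.

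**Theorem 3.** *Let $3\le p\le n$, $0\le\eta\le1$ and $B=\emptyset$. Consider the models*

$$Y^*(a)=X^{(1)}+a\sum_{j=2}^pu_jX^{(j)}+e,\qquad\|u\|=1.$$

*For every estimated rule $\hat D$, there are a vector $u$ and a way of replacing at most $\eta n$ outcomes such that $ER(\hat D)\ge c(p/n+\eta^2)$.*

These models have $\omega=1/2$. A fixed outlier fraction $\varepsilon<1/2$ therefore gives minimax regret of order $p/n$ if the outliers are blind, and at least of order $\varepsilon^2$ if they are unrestricted. The last theorem shows why the estimator must use more than the mean outcome.

**Theorem 4.** *Let $0<\varepsilon\le1/4$ and $\delta=c_0\varepsilon/\log(1/\varepsilon)$. With either $g(u)=u$ or $g(u)=I(u>0)$, consider the two models*

$$Y^*(a)=g\{X^{(1)}+aX^{(2)}+e\},\qquad Y^*(a)=g\{X^{(1)}+a(X^{(2)}-\delta)+e\}.$$

*Every rule has regret at least $c\delta^2$ in one of them. Yet there are blind outlier mechanisms, affecting patients independently with marginal probability at most $\varepsilon$, under which the two models have the same $E(Y\mid X,A)$. For binary $g$, they have the same law of the data.*

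Consequently, no method whose limit depends only on the covariate law and $E(Y\mid X,A)$ is immune to blind outliers. The theorem also shows that (C.4) cannot simply be dropped.

## 5. Examples

**Proposition 1.** *Let $Y^*(a)=g\{\phi(m,av)+e\}$, where $\phi$ is strictly increasing in its second argument and has a continuous gradient of polynomial growth. Suppose that*

$$(m,v)\mapsto\big(\phi(m,-v),\phi(m,v)\big)$$

*is one-to-one with nonsingular Jacobian on an open subset of $\mathbb H$ of full measure. Then (C.3), for some $M$, and (C.4) hold in each of the following cases:*

*(a) $g$ is strictly increasing and $e$ has a bounded continuous density;*

*(b) $e$ is normal and the law of $g(e)$ is not concentrated on three or fewer points.*

For linear $\phi$, part (a) covers the linear, proportional hazards and proportional odds models with continuous outcomes. It needs no moments or symmetry of the error. Part (b) covers censored normal regression and ordered probit models with at least four categories.

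Zhang et al. (2020) used four simulation models, which correspond, up to an additive constant, to

$$\phi=(m+v)^3,\qquad \phi=m+v,\qquad \phi=2m+3.5v^3,\qquad \phi=m^3+v.$$

The last two are misspecified for their method. All four satisfy Proposition 1, and the normal design and parameters used there satisfy (C.1) and (C.2) with $\omega>0$.

## 6. Concluding remarks

Under (C.1)–(C.4), ranks recover the optimal rule at the clean-data rate in the presence of a constant fraction of blind outliers. This gives a statistical reason to blind the handling of outcomes and to avoid dichotomizing them.

The results have several limitations. Condition (C.2) excludes discrete covariates, and the selection of outliers may not depend on the errors $e_i$. The construction in Theorem 2(c) uses the full model (2.1), so the threshold may exceed $\omega$ in a smaller model such as that of Zhang et al. (2020). The estimator searches over $n^{O(p)}$ possibilities, and we have not studied it numerically. Its constants may be large when treatment effects are small, since the shape of the contrast then changes slowly with $|v|$. An algorithm that is polynomial in $p$, and a limiting distribution, remain to be found.

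## Appendix

Constants $c,C>0$ may change from line to line and depend only on the quantities allowed in the statement being proved. We use two standard facts.

The bounded differences inequality says that a function of $n$ independent variables, each able to change it by at most $a/n$, exceeds its mean by $t$ with probability at most $\exp(-2nt^2/a^2)$.

For a class of sets of VC dimension $V$, the expected supremum of the absolute Rademacher sum over any $n$ points is at most $C\sqrt{Vn}$ (Vershynin, 2018, Section 8.3). Intersections of a fixed number of half-spaces in $\mathbb R^d$ have $V\le Cd$.

By (C.2), projections of $X$ of dimension one or two have densities bounded by $Ce^{-c\|z\|}$. So does $(m_b(X),v_b(X))$ for every $b\in\Theta$. Hence, for each $\alpha>0$, there is a compact $K\subset\mathbb H_0$, depending only on $\alpha$, $M$ and $\mathbb H_0$, with $P(\xi\notin K)\le\alpha$.

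**Lemma 1.** *For a unit vector $u\in\mathbb R^{p+1}$, let $D_u(x)=\operatorname{sign}(\tilde x'u)$. Then*

$$P\{D_u(X)\ne D^*(X)\}\le C\|u-\beta\|,\qquad R(D_u)\le C\|u-\beta\|^2.$$

**Proof.** We may assume $\delta=\|u-\beta\|\le1/(2M)$. Let $z=(z_1,z_2,z_3)$ be orthonormal coordinates of the projection of $X$ onto a three-dimensional space containing $\dot\beta$, $\dot u$ and $\gamma$, with $z_1$ along $\dot\beta$.

Disagreement implies $|v|\le\delta(1+\|z\|)$. Since $\|\dot\beta\|\ge1/M$, we have $|z_1|\le M(1+|v|)$. Therefore

$$|v|\le C\delta(1+|z_2|+|z_3|),$$

which confines $z_1$ to an interval with length of the same order. Also, $\Gamma_y(m,0)=0$ and (C.3) give $|\Gamma_y(m,v)|\le C(1+\|z\|)^M|v|$. Integrating against the bound in (C.2) proves both claims. □

For $b\in\Theta$, let $\nu_b$ be the law of $(X,X^\dagger)$, where $X^\dagger$ is a conditionally independent copy of $X$ given the square containing $\xi_b(X)$. Both marginals equal the law of $X$. For the data after the first stage of corruption, let

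$$\Delta_b=\sup_k\big|U_b[k]-U_b[E(k\mid\mathcal F)]\big|,$$

where $k$ ranges over the kernels in $T(b)$ and $O(b)$.

**Lemma 2.** *Fix $b\in\Theta$.*

*(a) If $|k|\le1$, replacing one record changes $U_b[k]$ by at most $6/n$.*

*(b) If $0\le k\le1$ is a fixed function of two covariate vectors, then $P\{U_b[k]>\nu_bk+Ct\}\le e^{-nt^2}$.*

*(c) $P\{\Delta_b>C(r+t)\}\le e^{-nt^2}$.*

**Proof.** Removing one record from a square with $N\ge2$ records changes its contribution to $nU_b[k]$ by at most

$$\frac{2(N-1)}N+\frac{(N-1)(N-2)}{N(N-1)}<3.$$

A replacement is a removal followed by an insertion, which proves (a).

For (b), condition on the square containing each patient. This gives

$$EU_b[k]=\sum_Q\frac{E(N_Q-1)_+}{n}\,E(k\mid\text{both patients in }Q)\le\nu_bk.$$

Now apply (a) and bounded differences.

For (c), condition on $\mathcal F$. In each square choose $\lfloor N_Q/2\rfloor$ disjoint ordered pairs uniformly at random, and give them weight $(N_Q-1)/\lfloor N_Q/2\rfloor\le2$. Then $nU_b[k]$ is the average, over these choices, of the weighted sum of $k$ over the chosen pairs.

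For each choice, the pairs are independent and number at most $n/2$. Each kernel is $\pm A_iA_j$ times an indicator, or a difference of two indicators, from a class of VC dimension at most $Cp$. Jensen's inequality, symmetrization, contraction and the VC bound give $E(\Delta_b\mid\mathcal F)\le Cr$. Bounded differences, applied conditionally, completes the proof. □

The next lemma shows that a wrong parameter mismatches almost all of the mirror pairs that it proposes. Define

$$d(b)=\min_\pm\|b_1\pm\gamma\|+\min_\pm\|b_2\pm\beta\|\le4.$$

**Lemma 3.** *If $b\in\Theta$, $0<\alpha\le1$ and $\sigma\le\alpha d(b)$, then*

$$\nu_b\big\{v_b(X)>0>v_b(X^\dagger),\ \|\xi_\theta(X)-\xi_\theta(X^\dagger)\|\le\alpha d(b)\big\}\le C\alpha^{1/3},$$

*where $C$ depends only on $M$.*

**Proof.** Decompose the true indices as

$$m=a_0+a_1m_b+a_2v_b+u_1'X,\qquad v=l_0+l_1m_b+l_2v_b+u_2'X,$$

with $u_1,u_2$ orthogonal to the plane spanned by $b_1$ and $\dot b_2$. All coefficients are bounded, since $b\in\Theta$. Use a dagger for indices evaluated at $X^\dagger$. When $v_b>0>v_b^\dagger$, matching gives $|m_b-m_b^\dagger|\le\sigma$ and $|v_b+v_b^\dagger|\le\sigma$. Thus $m-m^\dagger$, $v+v^\dagger$ and $v-v^\dagger$ are within $C\sigma$ of, respectively,

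$$\begin{aligned}
L_1&=2a_2v_b+u_1'(X-X^\dagger),\\
L_2&=2l_0+2l_1m_b+u_2'(X+X^\dagger),\\
L_3&=2l_2v_b+u_2'(X-X^\dagger).
\end{aligned}$$

Put $\lambda_1=|a_2|+\|u_1\|$, $\lambda_2=|l_0|+|l_1|+\|u_2\|$ and $\lambda_3=|l_2|+\|u_2\|$. We have $\|\gamma-a_1b_1\|\le\lambda_1$ and $\|\beta-l_2b_2\|\le\lambda_2$. Since $\gamma,\beta,b_1,b_2$ are unit vectors, $\lambda_1+\lambda_2\ge d(b)/2$. The matrix $(\gamma,\dot\beta)$ is within $\lambda_1+\lambda_3$ of the matrix $(a_1b_1,l_1b_1)$, whose rank is at most one. So $\lambda_1+\lambda_3\ge1/M$.

Hence either $\lambda_1\ge d(b)/(8M)$, or both $\lambda_2$ and $\lambda_3$ are at least $d(b)/(8M)$. Because

$$\big||v|-|v^\dagger|\big|=\min(|v+v^\dagger|,|v-v^\dagger|),$$

the event in the lemma implies $|L_j|\le C\alpha\lambda_j$ for some $j$ with $\lambda_j>0$. It remains to show that

$$\nu_b(|L_j|\le t\lambda_j)\le Ct^{1/3} \tag{A.1}$$

for small $t$. Write $L_j/\lambda_j=\ell(X)+u'(X\pm X^\dagger)$, with $\ell$ affine and $u$ orthogonal to the plane.

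Suppose first that $\|u\|\ge t^{2/3}$. Conditioning on $X$ bounds the probability in (A.1) by

$$\sum_Q\sup_\zeta P\{\xi_b(X)\in Q,\ |u'X-\zeta|\le t\}.$$

The events $\{\xi_b(X)\in Q\}$ correspond to disjoint subsets of the plane. Applying (C.2) to the span of the plane and $u$ bounds the sum by $Ct/\|u\|\le Ct^{1/3}$.

Suppose next that $\|u\|<t^{2/3}$. Markov's inequality gives

$$\nu_b\{|u'(X\pm X^\dagger)|>t^{1/3}\}\le Ct^{1/3}.$$

Moreover, $\ell(x)=\ell_0+\ell_1'x$ with $|\ell_0|+\|\ell_1\|\ge1$. If $\ell_1=0$, then $|\ell(X)|\ge1$. Otherwise the density of $\ell(X)$ at $z$ is at most $C\|\ell_1\|^{-1}\exp(-c|z-\ell_0|/\|\ell_1\|)$, which is uniformly bounded for $|z|\le1/4$. Thus $P\{|\ell(X)|\le2t^{1/3}\}\le Ct^{1/3}$, and (A.1) follows. □

**Lemma 4.** *Let $K\subset\mathbb H_0$ be compact. Then $K\times K$ is covered by finitely many sets $\Pi_l\subset\mathbb H\times\mathbb H$, each an intersection of at most ten closed half-spaces, such that for some levels $y_l,z_l$ and some $c>0$,*

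$$\Omega_{y_lz_l}(\xi,\xi^\dagger)\ge c\|\xi-\xi^\dagger\|\quad\text{on }\Pi_l.$$

**Proof.** At a point off the diagonal, (C.4)(i) gives levels with $\Omega_{yz}\ne0$. Interchanging $y$ and $z$ changes the sign. By continuity, the required inequality holds on a small box around the point, which is an intersection of eight half-spaces.

As $(\xi,\xi^\dagger)$ tends to a diagonal point $(\xi_0,\xi_0)$, (C.3) gives

$$\Omega_{yz}(\xi,\xi^\dagger)=G_{yz}'(\xi^\dagger-\xi)+o(\|\xi^\dagger-\xi\|),\qquad G_{yz}=(\Gamma_y\nabla\Gamma_z-\Gamma_z\nabla\Gamma_y)(\xi_0).$$

The vectors $G_{yz}$ span $\mathbb R^2$. Otherwise some directional derivative of $\Gamma_y$ at $\xi_0$ would be proportional to $\Gamma_y(\xi_0)$, contrary to (C.4)(ii).

Choose two independent ones, $G_1$ and $G_2$. The four cones

$$\{u:\pm G_1'u\ge|G_2'u|\},\qquad\{u:\pm G_2'u\ge|G_1'u|\}$$

cover the plane, and each is an intersection of two half-planes. On each cone, the corresponding form $\pm G_j'u$ is at least $c\|u\|$. Intersecting a small box around $(\xi_0,\xi_0)$ with the condition that $\xi^\dagger-\xi$ lies in one of the cones gives four sets of the required kind. They cover the box. Compactness finishes the proof. □

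**Proof of Theorem 1.** We begin with (a). Since $\|\hat\beta-\beta\|\le2$, we may assume that $r+\eta+t\le c_*$, where $c_*$ is a small constant chosen last. In particular, $\sigma\le1$, $n$ is large, and each probability $e^{-cn}$ below is at most $e^{-nt^2}$. We calculate with the data after the first stage. By Lemma 2(a), the second stage changes $T$ and $O$ by at most $6\eta$, and we include this error in the bounds. Fix $b^*\in\mathcal N$ with $\|b^*-\theta\|\le r$.

*Step 1: $T(b^*)$ is small.* By (3.2) and (C.3), the conditional mean of every kernel in $T$ is bounded in absolute value by

$$k^0_{ij}=\min\{1,\ C(1+\|\xi_i\|+\|\xi_j\|)^M\|\xi_i-\xi_j\|\}.$$

The $L^2$ norm of $\xi_{b^*}(X)-\xi_\theta(X)$ is at most $Cr$. Hence, under $\nu_{b^*}$, the $L^2$ norm of $\xi_\theta(X)-\xi_\theta(X^\dagger)$ is at most $C\sigma$. The Cauchy–Schwarz inequality gives $\nu_{b^*}k^0\le C\sigma$. By Lemma 2, with probability at least $1-2e^{-nt^2}$,

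$$T(b^*)\le C_1(\sigma+t)+6\eta, \tag{A.2}$$

where $C_1$ does not depend on $\tau$.

*Step 2: $b^*$ is feasible on $\mathcal M_\kappa$.* Choose a compact $K_0\subset\mathbb H_0$ with $P(\xi\notin K_0)\le\kappa/8$, and put $\varrho=r/\sqrt\tau$. Call a patient stable if the following hold:

- $\xi_i\in K_0$;
- $\xi_i$ is more than $\varrho$ from every grid line;
- $(m_{b^*}(X_i),v_{b^*}(X_i))$ is within $\varrho$ of $(m_i,v_i)$.

The density bound and Markov's inequality show that a patient is unstable with probability at most

$$\kappa/8+C\varrho/\sigma+Cr/\varrho\le\kappa/8+C\sqrt\tau.$$

Take $\tau_0\le\kappa^2$ so small that this is at most $\kappa/4$. Except with probability $e^{-cn}$, at most $\kappa n/2$ patients are unstable. On $\mathcal M_\kappa$, at least $\kappa n/2$ of the pairs (4.1) then have two stable members. Since $1/(\kappa\sqrt n)\le\varrho$, each such pair lies in one square under $b^*$ and has $J_{ij}^{b^*}=1$.

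By (C.4) and compactness, finitely many open sets $\{\Gamma_y>c\}$ cover $K_0$. For large $n$, the members of each pair are close enough to lie in a common set of this cover. So there are a constant $c_1>0$, independent of $\tau$, and a level $y_0$ such that at least $c_1n$ pairs have $\Gamma_{y_0}\ge c_1$ at both members. Let $n_Q$ of these pairs lie in $Q$.

The conditional mean of the kernel of $O(b^*)$ at $y_0$ is

$$-\tfrac14w_iw_js_is_j\Gamma_{y_0}(\xi_i)\Gamma_{y_0}(\xi_j)J^{b^*}_{ij}.$$

In each square, pair the $n_Q$ positive members with the $n_Q$ negative members in all possible ways. By the Cauchy–Schwarz inequality, these terms contribute at least

$$\frac{c_1^2}{4n}\sum_Q\frac{n_Q^2}{N_Q}\ge\frac{c_1^2}4\Big(\frac1n\sum_Qn_Q\Big)^2\ge\frac{c_1^4}4.$$

A term can be negative only if $b^*$ gives the wrong sign to one of its patients. By Lemma 1 and bounded differences, there are at most $C(r+t)n$ such patients, except with probability $e^{-nt^2}$. The pairs involving any one patient have total weight at most $2/n$. Together with Lemma 2(c), this gives

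$$O(b^*)\ge c_1^4/4-C(r+t+\eta).$$

Thus $O(b^*)\ge\tau$ if $\tau_0\le c_1^4/8$ and $c_*$ is small.

*Step 3: distant feasible candidates have large $T$.* This step applies to every fixed $\tau\in(0,1/2]$. Choose a compact $K\subset\mathbb H_0$ with $P(\xi\notin K)\le\tau/8$. Choose $c_2$ so that the bound in Lemma 3 is at most $\tau/4$ when $\alpha=c_2$.

Fix $b\in\mathcal N$ with $d=d(b)\ge\sigma/c_2$. Let $k^1_{ij}$ indicate that $(\xi_i,\xi_j)\notin K\times K$, or that both $J^b_{ij}=1$ and $\|\xi_i-\xi_j\|\le c_2d$. Then $\nu_bk^1\le\tau/2$. By Lemma 2(b), $U_b[k^1]\le\tau$ except with probability $e^{-cn}$. This event involves only the covariates, so it holds for every choice of $B$.

Suppose also that $O(b)\ge\tau$ and $\Delta_b+6\eta\le\tau/2$. The conditional mean of each kernel in $O(b)$ is at most $w_iw_jJ^b_{ij}/4$, so $U_b[w_iw_jJ^b_{ij}]\ge2\tau$. Removing the pairs counted by $k^1$ leaves

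$$U_b\big[w_iw_jI(\xi_i,\xi_j\in K)\|\xi_i-\xi_j\|\big]\ge c_2\tau d. \tag{A.3}$$

For each $\Pi_l$ in Lemma 4 and signs $s,s^\dagger$, the set

$$E=\{(x,x^\dagger):(m,\ sv,\ m^\dagger,\ s^\dagger v^\dagger)\in\Pi_l\}$$

belongs to $\mathcal E$. On this set the true signs are $s$ and $s^\dagger$. The means (3.2) at $(y_l,z_l)$ therefore share one sign and have magnitude at least $cw_iw_j\|\xi_i-\xi_j\|$. A bounded number of these sets cover all pairs in (A.3). One of them carries a fixed share of the sum, so

$$T(b)\ge2c_3d-\Delta_b-6\eta$$

for some $0<c_3\le\tau/16$.

If $d\ge Cr$, Lemma 2(c) gives $P(\Delta_b>c_3d)\le e^{-cnd^2}$. Also, $\Delta_b\le c_3d$ implies $\Delta_b+6\eta\le\tau/2$ when $c_*$ is small. Hence, except with probability $2e^{-cnd^2}$,

$$O(b)\ge\tau\quad\Longrightarrow\quad T(b)\ge c_3d(b)-6\eta. \tag{A.4}$$

A volume comparison shows that at most $4(1+2u/r)^{2p+1}$ points of $\mathcal N$ have $d(b)\le u$. Put $d_0=C_2(r+\eta+t)$. Since $nr^2=p$, for large $C_2$ the probability that (A.4) fails for some $b$ with $d(b)\ge d_0$ is at most

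$$\sum_{j\ge0}8(1+2^{j+2}d_0/r)^{2p+1}\exp(-cn4^jd_0^2)\le Ce^{-nt^2}.$$

Enlarge $C_2$ so that $c_3d_0-6\eta$ exceeds the bound (A.2). As $b^*$ is feasible, it follows that $d(\hat b)<d_0$.

*Step 4: orientation.* Let $u\in\{\hat b_2,-\hat b_2\}$ satisfy $\|u-\beta\|<d_0$. By Lemma 1, the VC bound and bounded differences, $D_u(X_i)\ne s_i$ for at most $Cd_0n$ patients, except with probability $e^{-nt^2}$. Apply the same two standard bounds conditionally on $\mathcal F$ to $n^{-1}\sum_iA_is_iI(Y_i>y)$, and use (3.1). Except with a further probability $e^{-nt^2}$, the statistic $S(y)$ computed with $u$ is uniformly within $Cd_0$ of

$$\frac1{2n}\sum_iw_i\Gamma_y(\xi_i).$$

This function is nonnegative for all $y$, and it is at least $c_1^2$ at $y_0$. For small $c_*$, the orientation step therefore selects $\hat\beta=u$. This proves the tail bound. Integrating it, and using Lemma 1 and $R\le1$, gives the regret bound.

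For (b), we may again assume that $r$ is smaller than any prescribed constant. Fix a dyadic $\tau_1\le\min\{\tau_0,1/(2C_1)\}$ with $2\exp(-1/\tau_1^2)\le\alpha/4$. Step 1 with $t=r/\tau_1$ gives $T(b^*)\le r/\tau_1^2$, except with probability $\alpha/4$. Step 2, with $t$ a small constant, shows that $b^*$ is feasible on $\mathcal M_\kappa$, except with probability $Ce^{-cn}$. On these events $\hat\tau\ge\tau_1$, and the selected candidate has $T(\hat b)\le r/\tau_1^2$. Now apply Steps 3 and 4 to the finitely many dyadic $\tau\ge\tau_1$, with $t$ a sufficiently large multiple of $r$. □

**Proof of Theorem 2.** For (a) and (b), use a grid of side $\varsigma=1/(2\kappa\sqrt n)$. We may assume $\varsigma\le1$, by enlarging $C$. Let $N_Q^\pm$ count the patients with $\xi_i\in Q$ and $s_i=\pm1$, and put $\pi_Q^\pm=EN_Q^\pm/n$. The full sample contains

$$Z=\sum_Q\min(N_Q^+,N_Q^-)$$

disjoint pairs satisfying (4.1). We have $\sum_Q\min(\pi_Q^+,\pi_Q^-)\ge\omega$, and the exponential density bound gives $\sum_Q(\pi_Q^\pm)^{1/2}\le C/\varsigma$. Since $E|N_Q^\pm-n\pi_Q^\pm|\le(n\pi_Q^\pm)^{1/2}$,

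$$EZ\ge n\omega-C\sqrt n/\varsigma\ge n(\omega-C\kappa).$$

Changing one patient changes $Z$ by at most one. So $Z\ge n(\omega-C\kappa)$, with a larger $C=C(M)$, except with probability $e^{-cn}$.

In (a), the set $B$ meets at most $\varepsilon n$ of these pairs. At least $\kappa n$ remain if $\kappa\le(\omega-\varepsilon)/(C+1)$. In (b), take $\kappa$ small enough that $Z\ge n\omega/2$ and $\kappa\le w_0^2\omega/4$. Given the covariates, the pairs survive independently with probabilities at least $w_0^2$. Hence at least $\kappa n$ survive, except with probability $e^{-cn}$.

For (c), select from each pair of points $(m,\pm v)$, $v>0$, the one with the larger value of $q$, breaking ties in favor of the positive point. The selected set has probability $1-\omega$. It therefore contains a compact set $G$ of probability greater than $1-\varepsilon$, and $G$ is disjoint from its mirror image.

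Choose a smooth compactly supported function $\chi_0$ equal to one near $G$ and zero near its mirror image. Then $\chi(m,v)=\chi_0(m,v)-\chi_0(m,-v)$ is odd in $v$ and equals one near $G$. For small $\delta>0$, define the unit vector $\beta^\circ$ and the number $\lambda>0$ by $\lambda\tilde x'\beta^\circ=\tilde x'\beta-\delta$. Keep $g$ and $\gamma$, and set

$$h^\circ(m,u,e)=h\{m,\ \lambda u+\delta\chi(m,\lambda u),\ e\}.$$

The map $(m,u)\mapsto(m,\lambda u+\delta\chi(m,\lambda u))$ is a diffeomorphism with bounded derivative, and its second coordinate is odd and increasing in $u$. The new model thus has the form (2.1) and inherits (C.1)–(C.4), possibly with a larger $M$. Also $\beta^\circ\ne\beta$, because $\dot\beta\ne0$.

For $(m,v)\in G$, $a=\pm1$ and small $\delta$,

$$a(v-\delta)+\delta\chi\{m,a(v-\delta)\}=av.$$

Patients in $G$ therefore have identical outcomes in the two models. Let $B$ consist of the patients outside $G$ if there are at most $\varepsilon n$ of them, and let it be empty otherwise. Set $o_i=0$. The two data sets coincide with probability tending to one. □

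**Proof of Theorem 3.** Let $\Phi$ be the standard normal distribution function. For $|m|\le1$, we have $|\Phi(m+v)-\Phi(m-v)|\ge c\min(|v|,1)$. Consider two of the models, with benefit indices $v,v^\circ$ and regrets $R,R^\circ$. Taking $y=0$ shows that every rule $D$ satisfies

$$R(D)+R^\circ(D)\ge cE\{\min(|v|,|v^\circ|,1)I(vv^\circ<0)\}. \tag{A.5}$$

By polar coordinates in a plane containing $u$ and $u^\circ$, the right side is at least $c\|u-u^\circ\|^2$.

The Kullback–Leibler divergence per observation is $\|u-u^\circ\|^2/2$. For large $p$ and small $\delta$, the sphere contains $e^{cp}$ points with mutual distances between $\delta$ and $C\delta$. Fano's inequality, with $\delta^2$ a small multiple of $p/n$, gives the lower bound $cp/n$. For bounded $p$, two points suffice.

For the second term we use the two-point argument of Chen et al. (2018). Take $\|u-u^\circ\|=\eta/2$. By Pinsker's inequality, the laws of one observation are within $\eta/4$ in total variation. Couple the samples with the same covariates and treatments, so that each outcome differs with probability at most $\eta/4$. With probability at least $3/4$, at most $\eta n$ outcomes differ, and an unrestricted adversary can then turn the first sample into the second. By (A.5), one of the two expected regrets is at least $c\eta^2$. The larger of the two lower bounds gives the result. □

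**Proof of Theorem 4.** Inequality (A.5) holds for either $g$, with $v=X^{(2)}$ and $v^\circ=v-\delta$. Its right side is at least $c\delta^2$, which proves the first claim.

Fix $x$. Let $\mu_a,\mu_a^\circ$ be the clean conditional means in the two models, and put $d=\mu_1-\mu_{-1}$ and $d^\circ=\mu_1^\circ-\mu_{-1}^\circ$. Define

$$\rho=\frac{|d-d^\circ|}{\max(|d|,|d^\circ|)}+|\mu_1-\mu_1^\circ|>0.$$

If $\rho\ge1$, replace the outcome by zero in both models. If $\rho<1$, then $dd^\circ>0$, and we retain the true outcome with probabilities

$$w=(1-\rho)\min(1,d^\circ/d),\qquad w^\circ=(1-\rho)\min(1,d/d^\circ).$$

Both lie between $1-2\rho$ and $1-\rho$. Since $wd=w^\circ d^\circ$, the number $z=w\mu_a-w^\circ\mu_a^\circ$ does not depend on $a$.

Give the outliers conditional means $\max(-z,0)/(1-w)$ and $\max(z,0)/(1-w^\circ)$, respectively. The observed conditional means then agree. In the binary case,

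$$|z|\le|w-w^\circ|+|\mu_1-\mu_1^\circ|\le\rho.$$

The outliers can then be taken Bernoulli, and the observed laws agree.

The marginal probability of an outlier is at most $2E\min(1,\rho)$. For $|v|>2\delta$ we claim that

$$\rho\le C\delta(1+|m|+|v|+1/|v|). \tag{A.6}$$

For $g(u)=u$, this follows from $d=2v$. For binary $g$, $d=\int_{m-v}^{m+v}\Phi'(u)\,du$. The logarithm of the integrand has slope at most $|m|+|v|$ in absolute value on this interval. Hence

$$\big|\partial_v\log|d|\big|\le C(|m|+|v|+1/|v|),$$

which gives (A.6). Integrating (A.6), and adding $P(|v|\le2\delta)$, bounds the outlier probability by $C\delta\log(1/\delta)$. This is at most $\varepsilon$ when $c_0$ is small. □

**Proof of Proposition 1.** Let $f$ be the density of $e$, and put $t_y=\inf\{t:g(t)>y\}$. For $v>0$, write $u_\pm=\phi(m,\pm v)$. Then $\Gamma_y=0$ if $t_y$ is infinite, and otherwise

$$\Gamma_y(m,v)=\int_{u_-}^{u_+}f(t_y-u)\,du.$$

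The same formula holds for all $v$ as an oriented integral, which gives (C.3).

By the assumptions on $\phi$, a linear relation violating (C.4) would give a nonzero signed measure $\psi$ with

$$\int f(t_y-u)\,\psi(du)=0\quad\text{for all finite }t_y.$$

For (C.4)(i), $\psi$ is a combination of Lebesgue measures on two distinct bounded intervals. For (C.4)(ii), it is a combination of Lebesgue measure on $[u_-,u_+]$ and point masses at the endpoints.

In case (a), every real number occurs as some $t_y$, so $f*\psi=0$. The Fourier transform of $f$ is nonzero near the origin, so that of $\psi$ vanishes there. It is analytic because $\psi$ has compact support. Thus $\psi=0$, a contradiction.

In case (b), we may take $e$ standard normal. There are three distinct finite thresholds $t_1,t_2,t_3$, and the measure $e^{-u^2/2}\psi(du)$ annihilates the span of $e^{t_1u},e^{t_2u},e^{t_3u}$. A nontrivial combination of $k$ real exponentials has at most $k-1$ zeros, counted with multiplicity. So, for any set of at most two points, the span contains a function that vanishes and changes sign exactly there.

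For (C.4)(i), the density of $\psi$ has at most two sign changes. A function in the span with the same signs has a positive integral, a contradiction. For (C.4)(ii), a function vanishing exactly at $u_-$ and $u_+$ shows that the Lebesgue part of $\psi$ is zero. Functions vanishing at just one endpoint then show that both point masses are zero, again a contradiction. □
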